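\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\X{{\mathcal X}}
\def\argmin{{\rm argmin}}
\def\inte{\operatorname{int}}

\title{Exact Rates for Subgradient Gliding with Monotone Step Sizes:\\
From $1/\sqrt{t}$ to $1/\sqrt{\log^* t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgradient gliding method of Zhu, Zhang and Xia is designed for convex functions whose subgradients blow up at the boundary of the feasible set. We determine how fast it can converge when the gliding step sizes are bounded away from zero and the subgradient step sizes are nonincreasing up to a fixed factor, but otherwise arbitrary. This covers every rule for which those authors state an optimal rate. We construct a strongly convex function on a triangle, H\"older continuous with every exponent below one, together with a subgradient oracle and a starting region, for which every such run has error $\Omega((\log^*t)^{-2})$ on the whole convex hull of its first $t$ iterates. Here $\log^*$ is the iterated logarithm, so the number of iterations needed is a tower of exponentials. We then find the best dimension-free worst-case rate in terms of the growth of the subgradients at distance $\delta$ from the boundary, under a normalization of the initial gap. For growth $\log^p(1/\delta)$ it is $\Theta(t^{-(1-p)/2})$ if $0\le p<1$, $\Theta(1/\sqrt{\log t})$ if $p=1$, and $\Theta(1/\sqrt{\log\log t})$ if $p>1$. For growth like any positive power of $1/\delta$ it is $\Theta(1/\sqrt{\log^*t})$. One nonincreasing step-size rule attains all these rates without knowing the growth. Without gliding, such step sizes have no uniform rate for any unbounded growth.
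\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation*}
x^*\in\argmin_{x\in\X}f(x),
\end{equation*}
where $\X\subset B(x^*,R)\subset\R^n$ is compact and convex with nonempty interior, and $f$ is convex on $\X$ and finite on $\inte(\X)$. Starting from $x_1\in\inte(\X)$, the subgradient gliding method (SGM) of Zhu, Zhang and Xia \cite{SGM} computes
\begin{equation*}
\left\{\begin{aligned}
y_{s+1}&=x_s-\alpha_sg_s,\qquad g_s\in\partial f(x_s),\\
z_{s+1}&=\argmin_{x\in\X}\|x-y_{s+1}\|,\\
x_{s+1}&=(1-\beta_s)x_s+\beta_sz_{s+1}.
\end{aligned}\right.
\end{equation*}
The norm is Euclidean, $\alpha_s>0$ is the subgradient step size, and $\beta_s\in(0,1)$ is the gliding step size. All iterates lie in $\inte(\X)$, where subgradients exist. The choice $\beta_s\equiv1$ gives the projected subgradient method (PSG).

\subsection{Earlier Results without Lipschitz Continuity}
The rates in \cite{SGM} are proved under the condition
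\begin{description}
\item[(C2$^+$)] $c\le\beta_s<1$ for all $s$, where $c>0$ is a constant.
\end{description}
We take $c\le1/2$ throughout, which loses no generality. With the Lipschitz-free step sizes of \cite{Xia} for convex $f$, and with $\alpha_s\beta_s=2/(\mu(s+1))$ for $\mu$-strongly convex $f$, suitable averages of $x_1,\dots,x_t$ have error at most
\begin{equation}\label{source}
\frac{3R}{2c\sqrt t}\max_{s\le t}\|g_s\|
\qquad\text{and}\qquad
\frac{2}{c\mu(t+1)}\max_{s\le t}\|g_s\|^2,
\end{equation}
respectively \cite[Theorems 3.3 and 4.1]{SGM}. No Lipschitz constant appears, but the bounds depend on the run. The open question in \cite[Section 7]{SGM} asks whether subgradient growth can replace Lipschitz continuity, and whether convex functions can be classified by this growth.

Two older approaches also avoid a global Lipschitz constant. One divides each subgradient by its own norm. It goes back to Shor \cite{Shor}; see \cite[Section 3.2]{Nesterov} and Grimmer \cite{Grimmer}. The other is Renegar's radial reformulation \cite{Renegar}, which uses a ball around an interior point.

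The closest negative results that we know concern particular rules. Traor\'e and Pauwels \cite{TP} give a convex function on an open interval on which AdaGrad diverges. Kovalev \cite{Kovalev} studies functions whose subgradient norms are bounded by an affine function of the optimality gap. He proves lower bounds for SGD and AdaGrad, and argues that step sizes which may increase are an advantage. In his class the loss is a factor exponential in the problem parameters, and the complexity remains polynomial in the accuracy. Our lower bounds hold for all monotone step sizes at once, and they change the dependence on the accuracy from a polynomial to a tower.

\subsection{Monotone Step Sizes and Boundary Growth}
We call the step sizes \emph{monotone} if
\begin{description}
\item[(M)] $\alpha_s\le M\alpha_{s'}$ whenever $s'\le s$, where $M\ge1$ is a constant.
\end{description}
A run of SGM is \emph{admissible} if it satisfies (C2$^+$) and (M). Nothing else is required: $\alpha_s$ and $\beta_s$ may be adaptive, random, or chosen with full knowledge of $f$ and $\X$.

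Constant steps, the steps $R/(L\sqrt s)$, the family of \cite{Xia} and AdaGrad-Norm satisfy (M) with $M=1$. Under (C2$^+$), every rule with nonincreasing $\alpha_s\beta_s$ satisfies (M) with $M=1/c$. This includes the strongly convex rule above. Hence (M) also follows from the design condition (C1) of \cite{SGM}, that $w_s/(\alpha_s\beta_s)$ be nondecreasing, for the ergodic weights $w_s=1$ and $w_s=\beta_s$. Normalized steps $R/(\|g_s\|\sqrt s)$ need not satisfy (M).

As in \cite{Hull}, we measure the error by
\begin{equation*}
\Delta_t=\min\{f(x)-f(x^*):x\in\operatorname{conv}\{x_1,\dots,x_t\}\}.
\end{equation*}
A lower bound on $\Delta_t$ applies to the last iterate, the best iterate and every weighted average.

Let $\delta(x)$ be the distance from $x\in\X$ to the boundary of $\X$, and put $r=\delta(x_1)$. A \emph{profile} is a nondecreasing sequence of integers $1=\Phi(1)\le\Phi(2)\le\cdots$. The class $\mathcal P_\Phi(R,L)$ consists of the problems $(\X,f,x_1)$ as above, in any dimension, such that
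\begin{description}
\item[(G1)] $f(x_1)-f(x^*)\le Lr$;
\item[(G2)] $\|g\|\le L\Phi(k)$ whenever $k\ge1$, $\delta(x)\ge2^{-k}r$ and $g\in\partial f(x)$.
\end{description}
Condition (G1) measures the initial gap against an interior ball, in the spirit of \cite{Renegar}. Subgradients are bounded on compact subsets of $\inte(\X)$, so every problem belongs to one of these classes. To each profile we associate the counter
\begin{equation}\label{clock}
t_1=1,\qquad t_{k+1}=t_k+\Phi(t_k),\qquad N_\Phi(t)=\max\{k:t_k\le t\}.
\end{equation}
For the Lipschitz profile $\Phi\equiv1$ we have $N_\Phi(t)=t$. Finally, $\log^*t$ is the number of times that $\log_2$ must be applied to $t$ to reach a number at most one.

\subsection{Our Contributions: The Limits of Subgradient Gliding}
We answer the classification question of \cite{SGM} for admissible runs of SGM.

\textit{Exact rates:} With monotone step sizes, $t$ iterations are worth about $N_\Phi(t)$ iterations on a Lipschitz function. One nonincreasing rule, which uses $R$ and $L$ but not $\Phi$, achieves $\Delta_t\le20RL/\sqrt{N_\Phi(t)}$ on every class $\mathcal P_\Phi(R,L)$ (Theorem \ref{upper}). In the worst case, admissible runs cannot improve this order when $\Phi(k)\ge k$ for all $k$, or when $\Phi(k)=\lceil k^p\rceil$ with $0\le p<1$. For any other profile they can gain at most a factor $\mathcal O(\sqrt{\ln(2N_\Phi(t))})$ (Theorem \ref{lower}). Table \ref{rates} lists the main cases.

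\begin{table}[ht]
\centering
\caption{Best worst-case order of $\Delta_t/(RL)$ for admissible runs on $\mathcal P_\Phi(R,L)$.}\label{rates}
\begin{tabular}{llll}
\toprule
Subgradient growth & $\Phi(k)$ & Order of $N_\Phi(t)$ & Rate\\
\midrule
$\log^p(1/\delta)$, $0\le p<1$ & $\lceil k^p\rceil$ & $t^{1-p}$ & $t^{-(1-p)/2}$\\
$\log(1/\delta)$ & $k$ & $\log t$ & $1/\sqrt{\log t}$\\
$\log^p(1/\delta)$, $p>1$ & $\lceil k^p\rceil$ & $\log\log t$ & $1/\sqrt{\log\log t}$\\
$\delta^{-\lambda}$, $\lambda>0$ & $\max\{k,\lceil2^{\lambda(k-1)}\rceil\}$ & $\log^*t$ & $1/\sqrt{\log^*t}$\\
\bottomrule
\end{tabular}
\end{table}

\textit{One hard function in the plane:} For given $c$ and $M$, we construct a strongly convex function on a triangle that is H\"older continuous with every exponent below one. With an oracle that returns the gradient of an active piece, every admissible run from a region covering $7/16$ of the triangle has $\Delta_t=\Omega((\log^*t)^{-2})$ for all large $t$ (Theorem \ref{single}). Thus no admissible design extends the rates $\mathcal O(1/\sqrt t)$ and $\mathcal O(1/t)$ to H\"older continuous functions.

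\textit{The value of gliding:} For every unbounded profile, the worst-case error of PSG under (M) does not tend to zero, even on problems with subgradients at all boundary points (Theorem \ref{psg}). Gliding therefore gives a uniform rate where PSG has none.

\section{Worst-Case Behavior of SGM on a Wedge}
All our lower bounds come from one family of problems. The objective pushes the iterates down to the floor of a thin wedge and slowly along the floor toward the tip. The floor carries a sequence of ramps, each steeper and thinner than the previous one. A ramp throws the iterate backward unless the step size is small compared with the reciprocal of its slope. By (M), the step size then stays small. The next stretch of floor takes many iterations, and during them the iterates approach the floor geometrically. They thus reach a depth at which (G2) permits a much steeper ramp.

Fix an integer $m\ge1$, a number $\theta>0$ with $m\theta^2\le1$, and weights $\omega_1\ge\dots\ge\omega_m>0$ with sum at most one. Put $\epsilon=\theta/20$. Write $x=(\xi,\eta)\in\R\times\R^m$, call the coordinates $\eta(i)$ \emph{heights}, and set
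\begin{equation}\label{wedge}
\X=\{(\xi,\eta):\ \xi\le1,\ \ 0\le\eta(i)\le\theta\xi\ \text{ for }i=1,\dots,m\}.
\end{equation}
The ramps have levels $j=0,1,\dots,J$, where $J$ may be infinite. Their data are real numbers $b_j,\Gamma_j$ and integers $u_j,m_j$ with
\begin{equation}\label{data}
\begin{gathered}
\tfrac12=b_0>b_1>\dots>0,\qquad 4\le\Gamma_0\le\Gamma_1\le\cdots,\\
u_0=0,\quad u_j\ge\max\{1,2u_{j-1}\},\qquad m_0=1,\quad 1\le m_j\le m.
\end{gathered}
\end{equation}
Put $D_j=b_{j-1}-b_j$ and $\tau_j=4\epsilon\,2^{-u_j}$. The \emph{ramps} of level $j$ are the affine functions
\begin{equation*}
h_{j,i}(x)=\Gamma_j\big(\tau_j(\xi-b_j)-\eta(i)\big),\qquad i=1,\dots,m_j,
\end{equation*}
and the objective is
\begin{equation}\label{objective}
f(x)=\frac\epsilon2\|x\|^2+\sum_{i=1}^m\omega_i\eta(i)
+\max\Big\{0,\ \ \eta(1)-\epsilon\xi,\ \ \sup_{j,i}h_{j,i}(x)\Big\}.
\end{equation}
This function is $\epsilon$-strongly convex, and
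\begin{equation}\label{gap}
f(0)=0,\qquad f(x)\ge\epsilon\xi^2/2\ \text{ on }\X,\qquad \X\subset B(0,\sqrt2).
\end{equation}
In particular $x^*=0$.

Near an interior point all but finitely many ramps are negative, so the maximum in \eqref{objective} is attained there by one of its affine pieces. Such a piece is \emph{active}. An \emph{active-piece oracle} returns $\epsilon x+(0,\omega)$ plus the gradient of an active piece, with ties broken arbitrarily. It returns $\nabla f(x)$ wherever $f$ is differentiable. A step is a \emph{slide} if the chosen piece is $0$, a \emph{drop} if it is $\eta(1)-\epsilon\xi$, and a \emph{kick of level $j$} if it is some $h_{j,i}$.

\begin{lemma}\label{onestep}
Consider a step from $(\xi,\eta)\in\X$ to $(\xi^+,\eta^+)$ with $\alpha>0$ and $0<\beta\le1$.

(1) A slide satisfies $\xi^+\ge\xi-\epsilon\alpha\beta\xi$ and $\eta^+(i)\le\eta(i)-\beta\min\{\alpha\omega_i,\eta(i)\}$ for all $i$.

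(2) A drop does not decrease $\xi$ and increases no height.

(3) A kick of level $j$ increases at most one height, and
\begin{equation}\label{kick}
\xi^+-\xi\ge\beta\min\{1-\xi,\ \theta\alpha\Gamma_j/4-\theta^2\}.
\end{equation}
If it decreases $\xi$, then $\alpha\Gamma_j<4\theta$ and $\xi-\xi^+\le\epsilon\alpha+4\theta\tau_j$.
\end{lemma}

\begin{proof}
Let $(\xi_y,\eta_y)$ be the point before projection and $(\xi_z,\eta_z)$ its projection. Given $\xi_z$, each $\eta_z(i)$ is the point of $[0,\theta\xi_z]$ nearest to $\eta_y(i)$. Hence
\begin{equation}\label{proj1}
\eta_z(i)\le\max\{\eta_y(i),0\}.
\end{equation}
If $\xi_z<1$, the directions $(1,0)$ and $(1,\theta e_i)$ are feasible at the projection, where $e_i$ is the $i$th unit vector. The optimality condition for the projection then gives
\begin{equation}\label{proj2}
\xi_z\ge\xi_y,\qquad
\xi_z\ge\xi_y+\theta\eta_y(i)-\theta\eta_z(i)\ge\xi_y+\theta\eta_y(i)-\theta^2.
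\end{equation}

For a slide $\xi_y=\xi-\epsilon\alpha\xi$, and for a drop $\xi_y=\xi+\epsilon\alpha(1-\xi)\ge\xi$. In both cases $\eta_y(i)\le\eta(i)-\alpha\omega_i$ for all $i$. So (1) and (2) follow from \eqref{proj1} and $\xi_z\ge\min\{1,\xi_y\}$.

For a kick by $h_{j,i}$ we have $\eta_y(k)\le\eta(k)$ for $k\ne i$, so only the $i$th height can increase. Since $\Gamma_j\ge4$ and $\tau_j\le4\epsilon$,
\begin{equation*}
\xi_y=\xi-\alpha(\epsilon\xi+\Gamma_j\tau_j)\ge\xi-\theta\alpha\Gamma_j/4,
\qquad
\eta_y(i)\ge\alpha(\Gamma_j-2)\ge\alpha\Gamma_j/2.
\end{equation*}
Thus either $\xi_z=1$ or, by \eqref{proj2}, $\xi_z\ge\xi+\theta\alpha\Gamma_j/4-\theta^2$. This proves \eqref{kick}. If $\xi^+<\xi$, then \eqref{kick} forces $\alpha\Gamma_j<4\theta$, and $\xi-\xi^+\le\xi-\xi_y\le\epsilon\alpha+4\theta\tau_j$.
\end{proof}

We will show that passing $b_j$ forces the step sizes below $A_j$, where
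\begin{equation}\label{Aj}
A_0=\frac{4M\theta}{\Gamma_0},\qquad
A_j=\frac{M}{\Gamma_j}\Big(4\theta+\frac{D_j}{c\,\theta m_j}\Big)\quad(j\ge1).
\end{equation}

\begin{theorem}[Crossing times]\label{cross}
Suppose that every level $j\ge1$ satisfies
\begin{equation}\label{zone}
\max\Big\{2^{-u_j},\ \ 4\theta^22^{-u_{j-1}},\ \ \frac{\theta^2b_{j-1}^2}{\omega_{m_j}},\ \ 2\theta u_jA_{j-1}\Big\}\le D_j\le c.
\end{equation}
Consider an admissible run on \eqref{wedge} and \eqref{objective} with an active-piece oracle, starting at an interior point with $\xi_1\ge3/4$. Then $\xi_s>b_j$ for every level $j\ge1$ and every $s\le u_j$.
\end{theorem}

\begin{proof}
Step $s$ is the step from $x_s$ to $x_{s+1}$. Let $T_j=\inf\{s:\xi_s\le b_j\}$. We prove the following by induction, and obtain $T_j>u_j$ along the way.

\textbf{Claim $(P_j)$:} If $T_j<\infty$, then $\alpha_s\le A_j$ for all $s\ge T_j-1$.

By (M), it suffices to find one index $s<T_j$ with $\alpha_s\le A_j/M$.

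\emph{1. The case $j=0$.} If $\xi\ge3/4$, then either $\eta(1)>\epsilon\xi$, or $\eta(1)\le\epsilon\xi<4\epsilon(\xi-\frac12)$ and $h_{0,1}>0$. So no slide starts at such a point. Let $T_0<\infty$, and let $s<T_0$ be the first step that decreases $\xi$. Then $\xi_s\ge3/4$, so this step is a kick by Lemma \ref{onestep}(2). Lemma \ref{onestep}(3) gives $\alpha_s<4\theta/\Gamma_0=A_0/M$.

\emph{2. The run cannot jump over a level.} Let $j\ge1$, assume $(P_{j-1})$, and let $T_j<\infty$. Write $b=b_{j-1}$, $D=D_j$ and $A=A_{j-1}$. By \eqref{zone},
\begin{equation}\label{small}
\epsilon A\le\frac{D}{40u_j},\qquad 4\theta\tau_{k-1}\le\frac{D_k}5\quad\text{for every level }k\ge1.
\end{equation}
Let $\rho\le T_j$ be the first index with $\xi_\rho\le b_j+D/4$. Let $\sigma\le\rho$ be the largest index with $\xi_{\sigma-1}>b$. Then $\xi_s\le b$ for $\sigma\le s\le\rho$. In particular $\sigma\ge T_{j-1}$, so $\alpha_s\le A$ for all $s\ge\sigma-1$.

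If step $\sigma-1$ is a slide or a kick of level at least $j-1$, it decreases $\xi$ by at most $D/40+D/5$. If it is a kick of level $k<j-1$, then $\xi_{\sigma-1}\ge b_k$, because an active ramp is nonnegative. In that case
$\xi_\sigma\ge b_k-D_{k+1}/5-D/40\ge b-D/40$.
In all cases $\xi_\sigma>b-D/4$, and so
\begin{equation}\label{travel}
\xi_\sigma-\xi_\rho>D/2.
\end{equation}
A ramp of level below $j$ is negative at interior points with $\xi\le b$. Hence every kick among the steps $\sigma,\dots,\rho-1$ has level at least $j$.

\emph{3. The crossing takes more than $u_j$ steps.} By \eqref{data}, $\tau_j\le2^{-u_j/2}\tau_{j-1}\le2\tau_{j-1}/u_j$. By Lemma \ref{onestep} and \eqref{small}, each of the steps $\sigma,\dots,\rho-1$ decreases $\xi$ by at most
\begin{equation*}
\epsilon A+4\theta\tau_j\le\frac{D}{40u_j}+\frac{2D}{5u_j}<\frac{D}{2u_j}.
\end{equation*}
Now \eqref{travel} gives $T_j\ge\rho>u_j$.

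\emph{4. The crossing forces a small step size.} Suppose, for a contradiction, that $\alpha_s>A_j/M$ for $\sigma\le s<\rho$. Put $d=\tau_jD/4$ and
\begin{equation*}
V(v)=\frac{v}{\omega_{m_j}}+2A\ln\Big(1+\frac vd\Big),\qquad
W(x)=\xi-\frac{\epsilon b}{m_j}\sum_{i=1}^{m_j}V(\eta(i)).
\end{equation*}
The function $V$ is nonnegative and nondecreasing on $[0,\infty)$. We need two more properties of it.

First, $\theta b/d=20b\,2^{u_j}/D\le10\cdot4^{u_j}$, and $\ln(1+10\cdot4^u)\le4u$ for $u\ge1$. Using $b\le1/2$, \eqref{zone} and \eqref{small}, we get
\begin{equation}\label{V1}
\epsilon b\,V(\theta b)\le\frac{\theta^2b^2}{20\,\omega_{m_j}}+4\epsilon Au_j\le\frac D{20}+\frac D{10}\le\frac D4.
\end{equation}

Second, let step $s$ be a slide with $\sigma\le s<\rho$, and let $i\le m_j$. Then $h_{j,i}(x_s)\le0$, so $v:=\eta_s(i)\ge\tau_j(\xi_s-b_j)>d$. Therefore $V'(v)\ge1/\omega_{m_j}+A/v$. By concavity of $V$ and Lemma \ref{onestep}(1), the decrease of $V$ in this step is at least $\beta_sV'(v)\min\{\alpha_s\omega_{m_j},v\}$. Since $\alpha_s\le A$, this gives
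\begin{equation}\label{V2}
V(\eta_s(i))-V(\eta_{s+1}(i))\ge\alpha_s\beta_s.
\end{equation}

We now check that $W(x_{s+1})\ge W(x_s)$ for $\sigma\le s<\rho$. A slide decreases $\xi$ by at most $\epsilon b\alpha_s\beta_s$, which \eqref{V2} compensates. For a drop, use Lemma \ref{onestep}(2). A kick has level $k\ge j$, so $\alpha_s\Gamma_k>4\theta+D/(c\theta m_j)$. By \eqref{kick} and $D\le c$, it increases $\xi$ by at least
\begin{equation*}
c\min\Big\{\frac12,\ \frac{D}{4cm_j}\Big\}=\frac{D}{4m_j}.
\end{equation*}
It increases at most one height, and all heights of $x_\sigma,\dots,x_\rho$ lie in $[0,\theta b]$. By \eqref{V1}, the term subtracted in $W$ grows by at most $D/(4m_j)$. So $W$ does not decrease in a kick either.

Using \eqref{V1} once more, $\xi_\rho\ge W(x_\rho)\ge W(x_\sigma)\ge\xi_\sigma-D/4$. This contradicts \eqref{travel} and proves $(P_j)$.
\end{proof}

\section{Optimal Rates for Convex Functions}
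We first prove the lower bound and then give a rule that matches it.

\begin{theorem}[Lower bound for all admissible runs]\label{lower}
Fix $c\in(0,1/2]$ and $M\ge1$. Let $\Phi$ be a profile, $R,L>0$ and $t\ge1$, and put $N=N_\Phi(t)$. In each case below there are a problem in $\mathcal P_\Phi(R,L)$ and a subgradient oracle for which every admissible run satisfies the stated bound.

(1) If $\Phi(k)\ge k$ for all $k$, then $\Delta_t\ge\gamma RL/\sqrt N$, and $\X$ is a triangle in $\R^2$.

(2) If $\Phi(k)=\lceil k^p\rceil$ with $0\le p<1$, then $\Delta_t\ge\gamma RL/\sqrt N$.

(3) For every $\Phi$, $\Delta_t\ge\gamma RL/\sqrt{N\ln(2N)}$.

\noindent The constant $\gamma>0$ depends only on $c$ and $M$, and in (2) also on $p$. In (2) and (3) the dimension depends on $t$.
\end{theorem}

We need two lemmas. The first places the wedge problems in the class.

\begin{lemma}\label{member}
Let $J<\infty$, $\Gamma_j=\Gamma_0\Phi(u_j)$ for $j\ge1$, and $x_1=(3/4,\theta/4,\dots,\theta/4)$. Then \eqref{wedge} and \eqref{objective} define a problem in $\mathcal P_\Phi(\sqrt2,2\Gamma_0)$.
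\end{lemma}

\begin{proof}
The distances from $x_1$ to the facet hyperplanes are $1/4$, $\theta/4$ and $\theta/(2\sqrt{1+\theta^2})$, so $r=\theta/4$. All ramps are negative at $x_1$, since $\tau_j\le\theta/5$. Thus $f(x_1)\le\epsilon+\theta/4+\theta/4\le2\Gamma_0r$, which is (G1).

Let $\delta(x)\ge2^{-k}r$. If $h_{j,i}$ is active at $x$, then $\delta(x)\le\eta(i)\le\tau_j<2^{-u_j}r$. Hence $u_j<k$ and $\Gamma_j\le\Gamma_0\Phi(k)$. Every subgradient at $x$ equals $\epsilon x+(0,\omega)$ plus a convex combination of gradients of active pieces. Its norm is at most $1.1+1.1\,\Gamma_0\Phi(k)\le2\Gamma_0\Phi(k)$, which is (G2).
\end{proof}

The second reduces the theorem to a choice of lengths.

\begin{lemma}\label{schedule}
Let $1\le J<\infty$, and let $m,\omega_i,m_j,u_j$ be as in Section 2. Suppose that numbers $\ell_1,\dots,\ell_J$ with sum $S\ge m$ satisfy
\begin{equation}\label{lengths}
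\begin{gathered}
\ell_j\ge\max\{4,1/\omega_{m_j}\}\quad(1\le j\le J),\qquad c\,2^{u_1}\ge S,\qquad c\,u_1\le5\ell_1,\\
c\,u_{j+1}\le4\,\frac{\ell_{j+1}}{\ell_j}\,m_j\Phi(u_j)\quad(1\le j<J).
\end{gathered}
\end{equation}
Then there are a problem in $\mathcal P_\Phi(R,L)$ of dimension $m+1$ and an oracle for which every admissible run has $\Delta_t\ge\gamma_0RL/\sqrt S$ for all $t\le u_J$. Here $\gamma_0>0$ depends only on $c$ and $M$.
\end{lemma}

\begin{proof}
Take $\theta^2=c/(4S)$, $D_j=\theta^2\ell_j$ and $\Gamma_0=40M/c^2$, with $\Gamma_j$ and $x_1$ as in Lemma \ref{member}. Then $m\theta^2\le1$ and $\sum_jD_j=c/4$, so $D_j\le c$ and $b_J\ge1/4$. We have $D_j\ge4\theta^2=c/S\ge2^{-u_j}$ and $D_j\ge\theta^2/\omega_{m_j}$, which handles the first three terms in \eqref{zone}.

The weights are nonincreasing with sum at most one, so $\ell_j\ge1/\omega_{m_j}\ge m_j$. Hence \eqref{Aj} gives
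\begin{equation*}
A_0=\frac{c^2\theta}{10},\qquad A_j\le\frac{c\,\theta\ell_j}{8m_j\Phi(u_j)}\quad(j\ge1).
\end{equation*}
The last two conditions in \eqref{lengths} now give $2\theta u_jA_{j-1}\le D_j$.

By Theorem \ref{cross}, $\xi>1/4$ on the convex hull of the first $u_J$ iterates. By \eqref{gap}, $\Delta_t\ge\epsilon/32=\sqrt c/(1280\sqrt S)$ for $t\le u_J$. With Lemma \ref{member}, this proves the result for $R=\sqrt2$ and $L=2\Gamma_0$. Rescaling $x$ and $f$ gives all other values. It multiplies all $\alpha_s$ by one constant, so it preserves admissibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In each case we apply Lemma \ref{schedule} with $u_J\ge t$.

For case (1), take $m=m_j=1$, $\omega_1=1$, $J=N+1$, and
\begin{equation*}
\ell_j=4(1+J2^{-j}),\qquad u_1=\lceil8J/c\rceil,\qquad u_{j+1}=u_j+\Phi(u_j).
\end{equation*}
Then $S\le8J\le cu_1\le c\,2^{u_1}$ and $cu_1\le9J\le5\ell_1$. Since $\Phi(k)\ge k$, we have $2u_j\le u_{j+1}\le2\Phi(u_j)$. Also $\ell_{j+1}/\ell_j\ge1/2$, so \eqref{lengths} holds. Comparison with \eqref{clock} gives $u_J\ge t_{N+1}>t$. Finally $S\le16N$.

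For case (2), let $\kappa=\lceil1/c\rceil$, so that $1\le c\kappa\le2$. For an integer $J\ge1$ to be chosen, take
\begin{gather*}
m=16^J,\qquad\omega_i=\frac1{2\sqrt{im}},\qquad m_j=4^{J+j},\qquad\ell_j=\frac1{\omega_{m_j}}=2^{3J+j+1},\\
u_1=\kappa m_1,\qquad u_{j+1}=\kappa m_{j+1}\Phi(u_j).
\end{gather*}
Then $\sum_i\omega_i\le1$ and $m\le S\le4m$. Monotonicity of $\Phi$ gives $u_{j+1}\ge4u_j$ by induction. Condition \eqref{lengths} holds because
\begin{equation*}
c\,2^{u_1}\ge cu_1^2\ge m_1^2=16m,\qquad cu_1\le2m_1\le5\ell_1,\qquad cu_{j+1}\le8m_j\Phi(u_j).
\end{equation*}
From $\log_4u_{j+1}\ge J+j+1+p\log_4u_j$ we obtain
\begin{equation*}
\log_4u_J\ge\sum_{i=0}^{J-1}p^i(2J-i)\ge\frac{2J}{1-p}-C_p,
\end{equation*}
where $C_p$ depends only on $p$, since $Jp^J$ and $\sum_iip^i$ are bounded. Thus $u_J\ge4^{-C_p}m^{1/(1-p)}$. Choose the least $J\ge1$ for which the right side is at least $t$. Then $S=\mathcal O(t^{1-p})$. By \eqref{clock}, $t+1\le t_{N+1}\le1+N\Phi(t)$, so
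\begin{equation}\label{Nlow}
N\ge t/\Phi(t)\ge t^{1-p}/2.
\end{equation}
Hence $S=\mathcal O(N)$.

For case (3), take $u_1=\lceil20N/c\rceil$ and $u_{j+1}=2u_j+\Phi(u_j)$. Let $J\ge1$ be the first index with $u_J\ge t$. Set
\begin{gather*}
m_1=u_1,\qquad m_{j+1}=\Big\lceil\frac{u_{j+1}}{\Phi(u_j)}\Big\rceil\le2+\frac{2u_j}{\Phi(u_j)},\qquad m=\sum_{j=1}^Jm_j,\\
H=\sum_{i=1}^m\frac1i,\qquad\omega_i=\frac1{iH},\qquad\ell_j=4Hm_j.
\end{gather*}
All of \eqref{lengths} is immediate except $c\,2^{u_1}\ge S$. To bound $m$, let $a_j$ be the number of terms of \eqref{clock} in $(u_{j-1},u_j]$, for $2\le j<J$. The last term not exceeding $u_{j-1}$ is followed by one not exceeding $u_{j-1}+\Phi(u_{j-1})$, so $a_j\ge1$. Each term not exceeding $u_j$ is followed by a gap of at most $\Phi(u_j)$, so
\begin{equation*}
u_j/2\le u_j-u_{j-1}\le(a_j+1)\Phi(u_j)\le2a_j\Phi(u_j).
\end{equation*}
Thus $m_{j+1}\le10a_j$. Since $u_{J-1}<t$, we have $\sum_ja_j\le N$, and so $m\le u_1+(2+2u_1)+10N\le5u_1$. Using $1/c\le u_1/20$ and $u_1\ge20$, we get $S/c\le4m^2/c\le5u_1^3\le2^{u_1}$. Finally $S=4Hm=\mathcal O(N\ln(2N))$.
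\end{proof}

For the upper bound we modify the rule $R/(\sqrt s\max_{i\le s}\|g_i\|)$ of \cite{Xia}. The main change is that an iteration is counted only in proportion to the size of its subgradient. Define
\begin{equation}\label{rule}
q_s=\max\{L,\|g_s\|\},\qquad Q_s=\max_{i\le s}q_i,\qquad
\nu_s=\sum_{i=1}^s\frac{q_i}{Q_i},\qquad
\alpha_s=\frac{R}{Q_s\sqrt{\nu_s}},\qquad\beta_s=\frac12.
\end{equation}
The step sizes $\alpha_s$ are nonincreasing, so the run is admissible. Sums of gradient norms divided by their running maximum also occur in Lipschitz-adaptive online learning \cite{MK}.

\begin{theorem}[One rule for all profiles]\label{upper}
For every profile $\Phi$, every problem in $\mathcal P_\Phi(R,L)$ and every choice of subgradients, SGM with \eqref{rule} satisfies
\begin{equation}\label{best}
\min_{s\le t}f(x_s)-f(x^*)\le\frac{20RL}{\sqrt{N_\Phi(t)}}\qquad(t\ge1).
\end{equation}
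Once $N_\Phi(t)\ge400R^2/r^2$, the same bound holds for the average of $x_1,\dots,x_t$ with weights $w_s=1/Q_s$.
\end{theorem}

\begin{proof}
We begin with the weighted estimate of \cite[Theorem 3.1]{SGM}, for an arbitrary reference point $v\in\X$. The squared norm is convex and the projection is nonexpansive, so
\begin{align*}
\|x_{s+1}-v\|^2&\le\tfrac12\|x_s-v\|^2+\tfrac12\|y_{s+1}-v\|^2\\
&=\|x_s-v\|^2-\alpha_sg_s^T(x_s-v)+\tfrac12\alpha_s^2\|g_s\|^2.
\end{align*}
Multiply by the nondecreasing factor $w_s/\alpha_s=\sqrt{\nu_s}/R$ and sum. With $\nu_0=0$ we have $\|g_s\|^2/Q_s^2\le\nu_s-\nu_{s-1}$ and $\sum_{s\le t}(\nu_s-\nu_{s-1})/\sqrt{\nu_s}\le2\sqrt{\nu_t}$. Therefore
\begin{equation}\label{regret}
\sum_{s=1}^tw_sg_s^T(x_s-v)\le\Big(\frac1R\max_{s\le t}\|x_s-v\|^2+R\Big)\sqrt{\nu_t}.
\end{equation}
The right side is at most $2R\sqrt{\nu_t}$ for $v=x^*$, and at most $5R\sqrt{\nu_t}$ for $v=x_1$.

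Next we bound the total weight from below. Choose a unit vector $e$ with $g_s^Te=\|g_s\|$, and let $x'=x_1+re/2$. Since $\delta(x')\ge r/2$, conditions (G1) and (G2) give $f(x')\le f(x_1)+Lr/2\le f(x_s)+3Lr/2$. Combining this with $f(x')\ge f(x_s)+g_s^T(x'-x_s)$ gives
\begin{equation*}
g_s^T(x_s-x_1)\ge\frac r2\|g_s\|-\frac32Lr\ge\frac r2q_s-2Lr.
\end{equation*}
By \eqref{regret} with $v=x_1$,
\begin{equation*}
\frac r2\nu_t-2Lr\sum_{s=1}^tw_s\le5R\sqrt{\nu_t}.
\end{equation*}
If $\sqrt{\nu_t}\ge20R/r$, this yields $\sum_{s\le t}w_s\ge\nu_t/(8L)$. Then \eqref{regret} with $v=x^*$ gives
\begin{equation*}
\frac{\sum_{s\le t}w_s(f(x_s)-f(x^*))}{\sum_{s\le t}w_s}\le\frac{16RL}{\sqrt{\nu_t}},
\end{equation*}
which bounds the error of both the best iterate and the weighted average. If $\sqrt{\nu_t}<20R/r$, then (G1) gives $f(x_1)-f(x^*)\le Lr<20RL/\sqrt{\nu_t}$.

It remains to show $\nu_t\ge N_\Phi(t)$. The function $\delta$ is concave and nonnegative on $\X$, so $\delta(x_{s+1})\ge\delta(x_s)/2$. By (G2), $Q_s\le L\Phi(s)$. Consider the $\Phi(t_k)$ indices $s$ with $t_k<s\le t_{k+1}$. If $Q_s>Q_{s-1}$ for one of them, its term $q_s/Q_s$ equals one. Otherwise each of their terms is at least $L/Q_{t_k}\ge1/\Phi(t_k)$. In both cases $\nu_{t_{k+1}}\ge\nu_{t_k}+1$. Since $\nu_1=1$, we get $\nu_{t_k}\ge k$ for all $k$, as required.
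\end{proof}

\begin{corollary}
Fix $c\in(0,1/2]$ and $M\ge1$. For each profile in Table \ref{rates}, the best worst-case value of $\Delta_t$ on $\mathcal P_\Phi(R,L)$, over rules that produce admissible runs, is $\Theta(RL/\sqrt{N_\Phi(t)})$. The orders are those in the table.
\end{corollary}

\begin{proof}
Combine Theorem \ref{lower}(1) and (2) with Theorem \ref{upper}. It remains to estimate $N_\Phi(t)$. In the first row, use \eqref{Nlow} and the fact that $[2^i,2^{i+1})$ contains at most $2^{i(1-p)}+1$ terms of \eqref{clock}. In the second row $t_k=2^{k-1}$. In the third row $t_k^p\le t_{k+1}\le3t_k^p$. In the last row $2^{\lambda t_k/2}\le t_{k+1}\le2^{2\lambda t_k}$ for large $k$. Hence, for large $k$, $t_{k+2}\ge2^{t_k}$ and $t_{k+1}\le2^{2^{t_k}}$, which gives $N_\Phi(t)=\Theta(\log^*t)$.
\end{proof}

\begin{remark}
For $\beta_s=1/2$, inserting $\|g_s\|\le L\Phi(s)$ into the first bound of \eqref{source} gives $\mathcal O(RL\Phi(t)/\sqrt t)$. In Table \ref{rates} this tends to zero only for $p<1/2$. The bound \eqref{best} tends to zero for every profile.
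\end{remark}

\begin{remark}
Examples 1, 2 and 3 of \cite{SGM} have subgradient growth $\delta^{-1/2}$, $\delta^{-2}$ and $\log(1/\delta)$. For none of these growth rates does an admissible rule have a polynomial worst-case rate. This concerns the worst function with the given growth, and the three examples themselves may be much easier.
\end{remark}

\section{A Single Hard Strongly Convex Function}
The problems in Theorem \ref{lower} depend on $t$. With infinitely many levels, one problem is hard at all times.

\begin{theorem}\label{single}
For every $c\in(0,1/2]$ and $M\ge1$ there are $\mu>0$, a triangle $\X\subset\R^2$ of the form \eqref{wedge}, and a function $f$ of the form \eqref{objective} with the following properties.

(1) On $\X$, $f$ is $\mu$-strongly convex and H\"older continuous with every exponent in $(0,1)$.

(2) Let $x_1$ be any interior point with $\xi_1\ge3/4$; such points make up $7/16$ of the area of $\X$. Every admissible run from $x_1$ with an active-piece oracle satisfies
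\begin{equation*}
\Delta_t\ge\frac{\mu}{2(3+\log^*t)^2}\qquad\text{for all }t\ge1.
\end{equation*}
\end{theorem}

\begin{proof}
Take $m=m_j=1$, $\omega_1=1$, $J=\infty$, $\theta^2=c/24$ and $\mu=\epsilon$. Let $v_1=\lceil4/c\rceil$ and $v_{j+1}=2^{v_j}$, and set
\begin{equation*}
u_j=v_j^2\quad(j\ge1),\qquad b_j=\frac1{2+cj},\qquad\Gamma_j=\frac{10Mu_{j+1}}{D_{j+1}}\quad(j\ge0).
\end{equation*}
The lengths $D_j=c\,b_{j-1}b_j\le c$ decrease, and $u_{j+1}=4^{v_j}\ge2u_j$. So \eqref{data} holds.

We check \eqref{zone}. Since $b_j\ge\frac23b_{j-1}$, we have $D_j\ge\theta^2b_{j-1}^2$ and $D_1\ge c/6=4\theta^2$. For $j\ge1$ we have $v_j\ge\max\{j+3,1/c\}$, so
\begin{equation}\label{Dlow}
D_j\ge D_{j+1}\ge\frac{c}{(j+3)^2}\ge v_j^{-3}\ge2^{-u_j}\ge4\theta^22^{-u_j}.
\end{equation}
This handles the first three terms. By \eqref{Aj}, $A_{j-1}\le5M/(\theta\Gamma_{j-1})=D_j/(2\theta u_j)$, which handles the fourth.

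Given $t$, let $j=\max\{1,\log^*t\}$. The number $v_j$ is at least a tower of $j$ twos, so $t\le v_j\le u_j$. By Theorem \ref{cross}, $\xi>b_j\ge1/(3+\log^*t)$ on the convex hull of $x_1,\dots,x_t$. Now \eqref{gap} proves (2).

For (1), fix $a\in(0,1)$. On $\X$, the function $h_j^+=\max\{h_{j,1},0\}$ is $2\Gamma_j$-Lipschitz and takes values in $[0,\Gamma_j2^{-u_j}]$. Hence
\begin{equation*}
|h_j^+(x)-h_j^+(x')|\le2\Gamma_j\min\{\|x-x'\|,2^{-u_j}\}\le2\Gamma_j2^{-(1-a)u_j}\|x-x'\|^a.
\end{equation*}
By \eqref{Dlow}, $\Gamma_j\le10Mv_j^34^{v_j}$ for $j\ge1$. Since $u_j=v_j^2$, these H\"older constants are bounded in $j$. All $h_j^+$ vanish at the origin, so their supremum is finite and $a$-H\"older on $\X$. The other terms of \eqref{objective} are Lipschitz on $\X$, which proves (1).
\end{proof}

\begin{remark}
Reaching error $\varepsilon$ on this problem takes a number of iterations that is a tower of twos of height $\Omega(\sqrt{\mu/\varepsilon})$ as $\varepsilon\to0$. With $M=1/c$, the theorem covers both rules behind \eqref{source}, including any line search for $\beta_s\in[c,1)$. It does not contradict \eqref{source}. Together with \eqref{source}, it shows that these runs have $\max_{s\le t}\|g_s\|=\Omega(\sqrt t/(\log^*t)^2)$.
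\end{remark}

\section{Discussions on Gliding and Monotonicity}
The proof of Theorem \ref{upper} relies on gliding: reaching depth $2^{-k}r$ takes at least $k$ steps. PSG can reach the floor at once, and then a single steep level suffices.

\begin{theorem}[No uniform rate without gliding]\label{psg}
Let $\Phi$ be an unbounded profile and $M\ge1$. For all $R,L>0$ and $t\ge1$, there are a planar problem in $\mathcal P_\Phi(R,L)$ and a subgradient oracle defined on all of $\X$ for which every run of PSG satisfying (M) has $\Delta_t\ge\gamma RL$. The constant $\gamma>0$ depends only on $M$.
\end{theorem}

\begin{proof}
Take $m=m_1=J=1$, $\omega_1=1$, $\theta=b_1=1/4$, $\Gamma_0=40M$ and $\Gamma_1=\Gamma_0\Phi(u_1)$, with $u_1$ to be chosen. By Lemma \ref{member} the problem lies in $\mathcal P_\Phi(\sqrt2,80M)$. It has finitely many pieces, so an active-piece oracle is defined on all of $\X$. Define $A_0$ and $A_1$ by \eqref{Aj} with $c=1$. Then $A_0=1/40$ and $D_1=1/4$.

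We claim that $(P_0)$ and $(P_1)$ from the proof of Theorem \ref{cross} hold for PSG, whatever $u_1$ is. Lemma \ref{onestep} allows $\beta=1$, so part 1 of that proof is unchanged. In part 2, \eqref{travel} needs only $\epsilon A_0\le D_1/40$ and $4\theta\tau_0\le D_1/5$, and both hold. The ramp $h_{0,1}$ is still inactive for $\xi\le b_0$: there it is nonnegative only at $(b_0,0)$, where $h_{1,1}>0=h_{0,1}$. Part 3 is not needed.

In part 4, replace $V$ by $V(0)=0$ and $V(v)=v+A_0$ for $v>0$. This function is nonnegative and nondecreasing. It satisfies $\epsilon b_0V(\theta b_0)\le D_1/4$, which is the conclusion of \eqref{V1}. A slide among the steps $\sigma,\dots,\rho-1$ starts at a positive height. It either lowers the height by at least $\alpha_s$ or ends at height zero. Since $\alpha_s\le A_0$, \eqref{V2} holds in both cases. The rest of part 4 uses only these properties of $V$, so the claim follows.

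As $\Phi$ is unbounded, we can choose $u_1$ with $t(\epsilon A_1+\tau_1)\le1/20$. Suppose that $\xi_s\le1/4$ for some $s\le t$, and let $s'<s$ be the last earlier index with $\xi_{s'}>1/4$. Then $s'\ge T_1-1$, so all step sizes from $s'$ on are at most $A_1$. By Lemma \ref{onestep}, step $s'$ decreases $\xi$ by at most $\epsilon A_1+1/20$. Each later step before $s$ decreases it by at most $\epsilon A_1+\tau_1$. Hence $\xi_s\ge1/4-1/10>1/8$. By \eqref{gap}, $\Delta_t\ge\epsilon/128$. Rescaling completes the proof.
\end{proof}

\begin{remark}
Condition (M) cannot be dropped from Theorem \ref{lower}. Replace $Q_s$ by $q_s$ throughout \eqref{rule}, so that $\nu_s=s$. The proof of Theorem \ref{upper}, without its last paragraph, then bounds the error of the best iterate by $20RL/\sqrt t$ for every profile. This is the known strength of normalized steps \cite{Shor,Nesterov,Grimmer}, carried over to SGM. The slow rates in Table \ref{rates} are therefore caused by the step sizes, and are not limits on all first-order methods. In the last row, accuracy $\varepsilon RL$ needs $\mathcal O(\varepsilon^{-2})$ iterations with normalized steps, and a tower of height $\Theta(\varepsilon^{-2})$ with the best monotone steps.
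\end{remark}

\textbf{Open question:} For profiles outside cases (1) and (2) of Theorem \ref{lower}, our bounds differ by a factor $\sqrt{\ln(2N_\Phi(t))}$. We do not know whether it can always be removed. We also do not know the best rate in a fixed dimension when $0<p<1$.

\section{Conclusions}
Under (C2$^+$) and (M), the worst-case error of the subgradient gliding method on $\mathcal P_\Phi(R,L)$ is governed by the counter $N_\Phi(t)$. The order $RL/\sqrt{N_\Phi(t)}$ is attained by one rule for all profiles. It is exact for logarithmic and power growth of the subgradients, and exact up to a factor $\sqrt{\ln(2N_\Phi(t))}$ in general. Gliding thus supplies a uniform rate that PSG with monotone steps lacks, but this rate ceases to be polynomial at the growth of the entropy function. A polynomial guarantee for SGM on H\"older continuous functions, even strongly convex ones in the plane, must give up (M) or (C2$^+$).

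\begin{thebibliography}{10}
\bibitem{SGM}
Zhu, Z., Zhang, Y., Xia, Y.: Subgradient gliding method for nonsmooth convex optimization. arXiv:2602.14139 (2026).
\bibitem{Xia}
Xia, Y., Zhang, Y., Zhu, Z.: Lipschitz-free projected subgradient method with time-varying step-size. Journal of the Operations Research Society of China (2025). arXiv:2410.22336.
\bibitem{Shor}
Shor, N.~Z.: Minimization methods for non-differentiable functions. Springer, Berlin (1985).
\bibitem{Nesterov}
Nesterov, Y.: Introductory lectures on convex optimization: A basic course. Kluwer, Boston (2004).
\bibitem{Grimmer}
Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM Journal on Optimization, 29(2): 1350--1365 (2019).
\bibitem{Renegar}
Renegar, J.: ``Efficient'' subgradient methods for general convex optimization. SIAM Journal on Optimization, 26(4): 2649--2676 (2016).
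\bibitem{TP}
Traor\'e, C., Pauwels, E.: Sequential convergence of AdaGrad algorithm for smooth convex optimization. arXiv:2011.12341 (2020).
\bibitem{Kovalev}
Kovalev, D.: Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522 (2026).
\bibitem{Hull}
Zhu, Z., Zhang, Y., Xia, Y.: Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204 (2026).
\bibitem{MK}
Mhammedi, Z., Koolen, W.~M.: Lipschitz and comparator-norm adaptivity in online learning. Conference on Learning Theory (2020).
\end{thebibliography}
\end{document}
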